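\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[font=small]{caption}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Near-Optimal Gradient Tracking for Decentralized Optimization\\ in the Max and Spectral Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ agents that minimize the average of arbitrarily heterogeneous convex functions over a network with mixing parameter $p$. The smoothness $L$ and the radius $R$ are measured in the max norm or the spectral norm, the geometries of sign descent and Muon. These geometries admit no Nesterov acceleration: accuracy $\eps$ requires about $H=LR^2/\eps$ gradient steps, and simulating a centralized method takes $\tilde\cO(H/\sqrt p)$ communication steps.

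We prove that communication can be accelerated even though computation cannot. A new gradient tracking method reaches accuracy $\eps$ with $\tilde\cO(H)$ gradient steps and only $\tilde\cO(\sqrt{H/p})$ communication steps. Both bounds are optimal up to logarithmic factors, and the dimension enters only through logarithms. Local steps therefore give a quadratic saving in the number of global synchronizations, with no similarity assumption on the data. Such a saving is known to be impossible in Euclidean geometry. The proof rests on a regularizer built from resolvents, which carries the idea of area convexity over to non-commuting matrix variables.
\end{abstract}

\section{Introduction}
Decentralized training has to cope with two difficulties at once. The agents hold different data, and information spreads slowly between them. Gradient tracking (GT)~\cite{next,diging} deals with the first by correcting each local gradient towards the global one. Koloskova, Lin and Stich~\cite{kls} studied what the second then costs. For noiseless convex problems they reduced the known slowdown of GT from $p^{-2}$ to $(pc)^{-1}$, where $p$ is essentially the spectral gap of the mixing matrix and $c$ is usually a constant. They also named local steps as a natural extension.

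Two questions lie behind this work. By how much must a sparse network slow down a method that tolerates arbitrary heterogeneity? And can local computation make up for it? In Euclidean geometry the worst-case answers are known. The network costs a factor $p^{-1/2}$ over the best single-machine method, and no amount of local computation reduces the communication~\cite{arjevani,scaman}. It is optimal to run Nesterov's method and to average every gradient.

Many current optimizers use other geometries. Sign descent~\cite{sign} works in the max norm, and Muon and its relatives~\cite{muon,scion} work in the spectral norm. Converting these norms to the Euclidean one loses a polynomial factor in the dimension. Without that loss, the best possible gradient complexity is about $H=LR^2/\eps$ instead of $\sqrt H$~\cite{gn,dg}. The Euclidean picture then suggests that $H/\sqrt p$ communication steps are needed.

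We show that $\tilde\cO(\sqrt{H/p})$ suffice, and that the gradient complexity can be kept optimal at the same time (Table~\ref{tab:main}). If we count iterations as for GT, with one gradient and one exchange with the neighbors per iteration, our method needs
\[
\cO\Big(\frac{LR^2}{\eps}\Big)+\tilde\cO\Bigg(\sqrt{\frac{LR^2}{p\,\eps}}\Bigg)
\]
iterations. Up to a logarithm, the first term is needed even on a single machine. The network affects only the lower-order term.

\begin{table}[t]
\centering
\caption{Smooth convex problems in the max norm on $\R^m$ or the spectral norm on $\R^{m\times m}$, with $H=LR^2/\eps$. Logarithmic factors are omitted. The first two rows are Euclidean bounds converted to these norms. The first row is for unconstrained problems and omits a term due to the initial heterogeneity.}
\label{tab:main}
\begin{tabular}{lll}\toprule
Method & gradient steps & communication steps\\\midrule
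GT~\cite{kls} & $mH/(pc)$ & $mH/(pc)$\\
accelerated gradient, exact averaging~\cite{scaman} & $\sqrt{mH}$ & $\sqrt{mH/p}$\\
conditional gradient~\cite{jaggi}, exact averaging & $H$ & $H/\sqrt p$\\\midrule
this work (Theorem~\ref{thm:main}) & $H$ & $\sqrt{H/p}$\\
lower bound for large $m$ (Theorem~\ref{thm:lower}) & $H$ & $\sqrt{H/p}$\\\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{itemize}[nosep,leftmargin=14pt]
\item We give a tracking method that attains the accelerated Euclidean communication rate in the max norm, the spectral norm and, more generally, every spectrahedral norm of polynomial size. Its guarantee does not depend on the heterogeneity of the data.
\item We determine the gradient and communication complexity of smooth convex decentralized optimization in the max and spectral norms, up to logarithms. In particular, every method that communicates after each gradient step needs $\tilde\Omega(H)$ communication steps even on the complete graph, where ours needs $\tilde\cO(\sqrt H)$.
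\item We construct a regularizer for the spectral-norm ball that plays the role of Sherman's regularizer for the box~\cite{sherman}. The direct matrix analogue lacks a property that the analysis needs. A mixture of logarithmically many resolvents has it.
\end{itemize}

\section{Related Work}
\paragraph{Gradient Tracking.}
GT goes back to~\cite{next,diging}, among others. Its dependence on the spectrum of the mixing matrix was sharpened in~\cite{kls} and recently in~\cite{acs}; see~\cite{tks} for decentralized SGD and~\cite{lilin} for accelerated GT. All of these analyses are Euclidean.

\paragraph{Local Steps with Heterogeneous Objective Functions.}
DANE~\cite{dane}, SCAFFOLD~\cite{scaffold} and K-GT~\cite{kgt} combine local computation with a gradient correction, and we use the same kind of correction. ProxSkip~\cite{proxskip} shows that local steps can replace momentum, but it does not communicate less than Nesterov's method. The Euclidean lower bounds~\cite{arjevani,scaman,wps} rule this out unless the local functions are similar.

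\paragraph{Non-Euclidean Decentralized Optimization.}
Distributed dual averaging~\cite{daw} and primal-dual sliding~\cite{loz} allow general norms. Their bounds involve the range of a strongly convex regularizer, which is at least of order $m$ on the unit balls in Table~\ref{tab:main}. Tracking has also been combined with conditional gradient steps~\cite{wai} and, for non-convex problems, with Muon~\cite{fedmuon,demuon}. We know of no earlier communication bound for our setting that improves on the exponent of $H$ without a polynomial dimension factor.

\paragraph{Area Convexity.}
The closest technique is due to Sherman~\cite{sherman}. He solved bilinear games between a box and a simplex at rate $1/T$ by letting the simplex variable define the metric on the box. We take this idea from his work. Jambulapati and Tian~\cite{jt} simplified the method and replaced the simplex by density matrices, while keeping the box. Chen, Graur and Sidford~\cite{cgs} added composite terms for flow problems. In our setting both variables are matrices, and the objective consists of general convex functions held by different agents. We also use matrix multiplicative weights~\cite{ak}, exponential multipliers~\cite{tb}, contracted objectives~\cite{dn} and generalized conditional gradient steps~\cite{bach}.

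\section{Setup}
We consider the problem
\begin{equation}\label{eq:problem}
f^\star=\min_{x\in K}\Big[f(x):=\avg f_i(x)\Big],
\end{equation}
where $K\subset\R^d$ is convex and compact, and only node $i$ of a connected graph has access to $f_i$. In a \emph{gradient step}, every node evaluates its own gradient. In a \emph{communication step}, every node exchanges messages with its neighbors. Other computation is not counted.

For a symmetric doubly stochastic mixing matrix $W$ supported on the graph, let
$p=1-\max\{|\lambda_2(W)|,|\lambda_n(W)|\}^2>0$, as in~\cite{kls}. Our method communicates only through \emph{averagings}, in which all nodes learn the exact mean of one item per node. Along a shortest-path tree, an averaging takes at most $2D$ communication steps, where $D$ is the diameter. It is classical that
\begin{equation}\label{eq:diam}
D\le 1+2p^{-1/2}\log(2n);
\end{equation}
see Appendix~\ref{app:useful}. We work with the following class of norms.

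\begin{definition}[Spectrahedral norm]\label{def:norm}
A norm on $\R^d$ is spectrahedral of size $m$ if $\norm{x}=\lambda_{\max}(\mathcal A(x))$ for a linear map $\mathcal A$ into the symmetric $m\times m$ matrices. It is polyhedral if every $\mathcal A(x)$ is diagonal.
\end{definition}

For the max norm, take $\mathcal A(x)=\mathrm{diag}(x,-x)$. For the spectral norm of an $a\times b$ matrix, take $\mathcal A(x)=\big(\begin{smallmatrix}0&x\\x^\top&0\end{smallmatrix}\big)$. The maximum of several such norms, for example over the layers of a model, is obtained from a block-diagonal map.

\subsection{Notation}
We identify $x$ with the matrix $\mathcal A(x)$. Since $\norm{x}=\norm{-x}$, the norm $\norm{x}$ is then the operator norm, and we use the same symbol for the operator norm of any matrix. The dual norm on $\R^d$ is $\norm{\cdot}_*$, and $\norm{\cdot}_F$ is the Frobenius norm. For matrices we write $\lin{A,B}=\tr(AB)$, while $\lin{\nabla f(x),v}$ is the derivative in direction $v$. A matrix $M\succeq0$ defines a positive semidefinite symmetric form on symmetric matrices,
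\[
\lin{u,v}_M=\tr(Muv),\qquad \norm{v}_M^2=\tr(Mv^2)=\norm{vM^{1/2}}_F^2 .
\]
We put $\Lambda=2+\log m$. The notation $\tilde\cO$ hides powers of logarithms of $m$, $n$ and the displayed ratios.

\subsection{Algorithm}\label{sec:alg}
We describe the method for $0\in K\subseteq\{\norm{x}\le1\}$, which can be arranged by translating and scaling. It runs in phases. A phase has $T\ge18$ rounds and uses an even integer $J\geq2$ with $100^J\ge T$. We fix
\[
\rho=\frac1{60},\qquad \eta=\frac1{6000\,J}.
\]
Let $\theta_1,\dots,\theta_J\in(-1,1)\setminus\{0\}$ be the zeros of the Chebyshev polynomial of degree $J$. For $z\in K$ and $Y\succeq0$, define
\begin{equation}\label{eq:reg}
P_k(z)=\Big(I-\frac{\theta_k}{11}z\Big)^{-1},\qquad
\Psi(z)=\frac1{60}\sum_{k=1}^J\frac{P_k(z)}{J^2\theta_k^2},\qquad
M_z(Y)=\frac{1}{7260J^2}\sum_{k=1}^JP_k(z)YP_k(z).
\end{equation}
We write $\Psi'(z)[v]$ for the derivative of $\Psi$ in direction $v$.

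In round $t$, node $i$ holds a convex function $\varphi=\varphi_i^{(t)}$ built from $f_i$, and matrices $Y_i,M_i\succeq0$. It approximately minimizes $\varphi+q_i$ over $K$, where $q_i(x)=\eta\lin{Y_i,x}+\frac\rho2\norm{x-z}_{M_i}^2$. Precisely, it finds $x_i,x_i^\circ\in K$ such that
\begin{equation}\label{eq:local}
\varphi(x_i)+q_i(x_i)+\tfrac\rho2\norm{u-x_i^\circ}_{M_i}^2\le\varphi(u)+q_i(u)+\nu\qquad\text{for all }u\in K.
\end{equation}
An exact minimizer satisfies this with $x_i^\circ=x_i$ and $\nu=0$.

\begin{algorithm}[ht]
\caption{\textsc{Exponential Gradient Tracking} (one phase)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE common point $w\in K$, integers $T$ and $J$, local accuracy $\nu$
\STATE every node $i$ sets $z=w$, $s=0$, $S_i=0$
\FOR{$t=1,\dots,T$, on all nodes $i$ in parallel}
\STATE $Y_i=\frac1m\exp(S_i-\Psi(z))$, \quad $\bar Y=\frac1n\sum_jY_j$ \hfill$\triangleright$ averaging
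\STATE $M_i=M_z(Y_i)$, \quad $\bar M=M_z(\bar Y)$
\STATE find $x_i,x_i^\circ$ that satisfy \eqref{eq:local} for $\varphi_i^{(t)}$ \hfill$\triangleright$ local steps
\STATE $x_0=\argmin_{x\in K}\ -\eta\lin{\bar Y,x}+\frac\rho2\norm{x-z}_{\bar M}^2$
\STATE $z^+=\argmax_{u\in K}\ \lin{s,u-z}-\lin{\bar Y,\Psi'(z)[u-z]}-\frac65\norm{u-z}_{\bar M}^2$
\STATE $S_i\leftarrow S_i+\eta(x_i-x_0)-\frac1TI$ \hfill$\triangleright$ accumulate disagreement
\STATE $s\leftarrow s+\frac\rho n\sum_jM_j(x_j^\circ+x_0-2z)$, \quad then $z\leftarrow z^+$ \hfill$\triangleright$ averaging
\ENDFOR
\end{algorithmic}
\end{algorithm}

The variables $z,s,x_0$ are the same on all nodes. We write $x_i^{(t)}$, $i=0,\dots,n$, for the points of round $t$. For smooth problems, the local functions come from the corrected objectives
\[
\tilde f_i(x)=f_i(x)+\lin{\nabla f(w)-\nabla f_i(w),x},
\]
whose mean is $f$. With a stepsize $\gamma$ and the running averages $\hat x_i^{(t)}=\frac{1}{T+t}\big(Tw+\sum_{r=1}^tx_i^{(r)}\big)$, we set
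\begin{equation}\label{eq:phi}
\varphi_i^{(t)}(x)=\gamma(T+t)\,\tilde f_i\Bigg(\frac{(T+t-1)\hat x_i^{(t-1)}+x}{T+t}\Bigg)-\gamma(T+t-1)\,\tilde f_i\big(\hat x_i^{(t-1)}\big).
\end{equation}
The next phase starts from $w^+=\avg\hat x_i^{(T)}$.

The linear term in $\tilde f_i$ is the usual tracking correction. It becomes stale during a phase, and $\eta Y_i$ compensates for this. The matrix $Y_i$ grows exponentially in the directions where node $i$ keeps disagreeing with the others. It also defines the metric $M_i$. Each node is thus tied to the anchor $z$ mainly in those directions and can move almost freely in the rest.

\subsection{Assumptions}
\begin{assumption}[Geometry]\label{a:geo}
The norm is spectrahedral of size $m$. The nodes know $K$, a point $x^{(0)}\in K$, and a number $R$ with $\norm{x-x^{(0)}}\le R$ for all $x\in K$.
\end{assumption}
\begin{assumption}[Convexity and $L$-smoothness]\label{a:smooth}
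Each $f_i\colon\R^d\to\R$ is convex and satisfies $\norm{\nabla f_i(x)-\nabla f_i(y)}_*\le L\norm{x-y}$ for all $x,y\in\R^d$.
\end{assumption}
Strong convexity in the max norm forces a condition number of order at least $d$. For linear rates we therefore use a weaker condition, which is imposed only on the average.
\begin{assumption}[Quadratic growth]\label{a:qg}
There is $0<\mu\le L$ such that for every $x\in K$, some minimizer $x^\star$ of \eqref{eq:problem} satisfies $f(x)-f^\star\ge\frac\mu2\norm{x-x^\star}^2$.
\end{assumption}
We make no assumption that relates the functions of different nodes.

\section{Convergence results}
\subsection{Main theorem---convergence in spectrahedral norms}
\begin{theorem}\label{thm:main}
Let Assumption~\ref{a:geo} hold. With the parameters given in Appendix~\ref{app:cases}, phases of Algorithm~\ref{alg} deterministically provide all nodes with a point $x\in K$ such that $f(x)-f^\star\le\eps$, at the following cost.

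\smallskip\noindent\textbf{Smooth convex:} Under Assumption~\ref{a:smooth}, with $H=LR^2/\eps\ge2$,
\[
N=\cO\big(\sqrt H\,\Lambda\log(\Lambda H)\big)\ \text{averagings}\qquad\text{and}\qquad\cO(H+N)\ \text{gradient steps}.
\]
\textbf{Quadratic growth:} Under the additional Assumption~\ref{a:qg}, with $\kappa=L/\mu$,
\[
N=\cO\big(\sqrt\kappa\,\Lambda\log(\Lambda\kappa)\log H\big)\ \text{averagings}\qquad\text{and}\qquad\cO(\kappa\log H+N)\ \text{gradient steps}.
\]
\textbf{Non-smooth convex:} If the $f_i$ are only convex and $B$-Lipschitz on $K$, $\eps\le BR$, and the local problems are solved exactly,
\[
N=\cO\Big(\frac{BR}{\eps}\,\Lambda\log\frac{\Lambda BR}{\eps}\Big)\ \text{averagings}.
\]
In each case the number of communication steps is at most $2DN=\cO(Np^{-1/2}\log(2n))$. All hidden constants are absolute.
\end{theorem}
Up to logarithms, these are the optimal Euclidean communication rates~\cite{scaman}, with all parameters now measured in the given norm. They involve neither the heterogeneity of the data nor the parameter $c$.

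\paragraph{Relaxing the Assumptions.}
\begin{itemize}[nosep,leftmargin=14pt]
\item \textbf{No constraints.} If an unconstrained minimizer lies within distance $R$ of $x^{(0)}$, take $K$ to be that ball.
\item \textbf{Projected balls.} Suppose the unit ball is the image under a linear map $\Pi$ of the unit ball of a spectrahedral norm $\norm{\cdot}'$. Then the theorem applies to $y\mapsto f_i(x^{(0)}+\Pi y)$ on $\{y:\norm{y}'\le R,\ x^{(0)}+\Pi y\in K\}$, with the same $L$, $B$ and $R$. This extends the first and third cases to such norms.
\end{itemize}

\subsection{Faster convergence in polyhedral norms}
For diagonal matrices the resolvents are unnecessary, and one logarithm disappears.
\begin{theorem}\label{thm:poly}
Let the norm be polyhedral, and replace \eqref{eq:reg} by $\Psi(z)=z^2/180$ and $M_z(Y)=Y/180$, with $J=1$ for every $T$. Then the three cases of Theorem~\ref{thm:main} hold with $N=\cO(\Lambda\sqrt H)$, $N=\cO(\Lambda\sqrt\kappa\log H)$ and $N=\cO(\Lambda BR/\eps)$, respectively.
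\end{theorem}

\subsection{Lower bounds}
The lower bounds allow randomized algorithms and messages of any size. In a gradient step, a node may query values and gradients at any number of points of $K$ simultaneously. The output is a point of $K$ at a designated node.
\begin{theorem}\label{thm:lower}
Let $H=LR^2/\eps$ exceed an absolute constant, and let $Q\ge2$. There is $d=\cO(H^3\log(QH))$ such that the following holds when $K$ is the ball of radius $R$ in the max norm on $\R^d$, or in the spectral norm on $\R^{d\times d}$. Suppose that an algorithm makes at most $Q$ queries in total, and reaches accuracy $\eps$ with probability greater than $1/2$ on every instance satisfying Assumption~\ref{a:smooth}. Then, in the worst case:
\begin{enumerate}[label=(\roman*),nosep]
\item it uses $\Omega(H/\log H)$ gradient steps, on any graph;
\item it uses $\Omega(r\sqrt{H/\log H})$ communication steps, if the graph has two sets of at least $n/4$ nodes each at distance $r\geq1$.
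\end{enumerate}
\end{theorem}
On the ring, the two-dimensional torus and the complete graph with uniform weights, one can take $r=\Omega(p^{-1/2})$. The smooth convex case of Theorem~\ref{thm:main} is therefore optimal in both resources, up to logarithms. Part (i) is essentially due to~\cite{gn,dg}, and part (ii) adapts the split chains of~\cite{arjevani,scaman,ws} to the max norm. We give a common proof in Appendix~\ref{app:lower}.

\section{Discussion}
\subsection{Parameter $m$}
The size $m$ enters the step counts only through logarithms. It also determines the cost of a step. Each message is one matrix with the block structure of $\mathcal A$. This amounts to $2d$ numbers for the max norm and $(a+b)^2$ numbers for an $a\times b$ layer. In the latter case it is a constant multiple of the model size when the aspect ratios are bounded.

Each gradient step is accompanied by the minimization of an explicit convex quadratic over $K$. For a box in the max norm, this is coordinatewise clipping. For a spectral-norm ball it is a semidefinite program, which needs no access to the data. The numerical constants are large, and we make no claim about practical speed.

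\subsection{Comparison to prior GT literature}
The convex bound of~\cite{kls} multiplies $1/\eps$ by the network factor $(pc)^{-1}$. In our norms it also carries the dimension factor $m$. Theorem~\ref{thm:main} removes both factors from the $1/\eps$ term. It does so with a different algorithm, and it assumes convexity, exact gradients and exact averaging. The analysis in~\cite{kls} also covers noise, non-convex functions and plain gossip.

\subsection{Comparison to other methods}
\textbf{Comparison to methods without local steps.} By Theorem~\ref{thm:lower}(i), a method that communicates between any two gradient steps needs $\tilde\Omega(H)$ communication steps, even with a central server. This covers every form of momentum, preconditioning and parallel querying. With local steps, $\tilde\cO(\sqrt H)$ suffice.

\smallskip\noindent\textbf{Comparison to Euclidean acceleration.} Euclidean acceleration uses fewer gradients when $m<H$. Our communication bound is smaller than its bound by a factor of $\sqrt m$, up to logarithms, for every $H$.

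\section{Proof sketch of the main theorem}
We keep the normalization of Section~\ref{sec:alg}. The lemmas stated here are proved in Appendix~\ref{app:main}.

\paragraph{Key Lemma.}
The potential in our analysis contains $\tr\exp(S_i-\Psi(z))$, so moving the anchor $z$ changes the matrices $Y_i$, and with them the metrics. The curvature of $\Psi$ must pay for this change. It must also control the second-order term of the matrix exponential. The next lemma provides both.

\begin{lemma}[Resolvent regularizer]\label{lem:reg}
Let $z,z+v\in K$, let $Y\succeq0$, and put $M=M_z(Y)$. Let $y\in\R^d$ satisfy $\norm{y}\le2$. Then
\begin{gather}
0\preceq\Psi(z)\preceq\tfrac1{50}I,\tag{R1}\label{R1}\\
\tfrac{11}{12}\norm{v}_M^2\le\lin{Y,\Psi(z+v)-\Psi(z)-\Psi'(z)[v]}\le\tfrac{11}{10}\norm{v}_M^2,\tag{R2}\label{R2}\\
\norm{\Psi(z+v)-\Psi(z)}_Y^2\le\tfrac1{45}\norm{v}_M^2,\tag{R3}\label{R3}\\
\norm{y}_Y^2\le15000J^2\norm{y}_M^2+\tfrac8T\tr Y.\tag{R4}\label{R4}
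\end{gather}
\end{lemma}

Sherman's choice corresponds to $\Psi(z)\propto z^2$ and $M\propto Y$. For matrices, it violates \eqref{R3} with any constant. Indeed, take $Y=e_1e_1^\top$, $z=\frac12(e_1e_2^\top+e_2e_1^\top)$ and $v=\frac12e_2e_2^\top$. Then $\norm{v}_Y=0$, but $\norm{(z+v)^2-z^2}_Y=\frac14$.

A resolvent $P$ avoids this problem, because its increment and its curvature are both governed by $vPY^{1/2}$. However, \eqref{R4} asks for control of $yY^{1/2}$, without the factor $P$. We recover it by writing the identity matrix as a linear combination of $J$ resolvents, up to an error $10^{-J}$.

\paragraph{Consensus Distance.}
The regularizer yields a bound on the regret and the accumulated disagreement in a phase.
\begin{lemma}[Regret and consensus]\label{lem:cons}
For any convex functions $\varphi_i^{(t)}$, which may depend on earlier rounds, and for every $u\in K$, the iterates of Algorithm~\ref{alg} satisfy
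\[
\avg\sum_{t=1}^T\Big(\varphi_i^{(t)}(x_i^{(t)})-\varphi_i^{(t)}(u)\Big)+\frac{\eta^2}{2\Lambda^2}\,\avg\Big\lVert\sum_{t=1}^T\big(x_i^{(t)}-x_0^{(t)}\big)\Big\rVert^2\le3+T\nu .
\]
\end{lemma}
The second term is $T^2$ times a squared disagreement of time averages, while the right-hand side is constant for $\nu=\cO(1/T)$. This is the source of the acceleration.

\paragraph{Average Sequence.}
After the tracking correction at $w$, the remaining heterogeneity is bounded by the optimality gap. The consensus term absorbs it, so each phase reduces the gap by a constant factor.
\begin{lemma}[Descent]\label{lem:descent}
Let Assumption~\ref{a:smooth} hold, and let $f(w)-f^\star\le\Delta$. Run a phase with the functions \eqref{eq:phi} and
\begin{equation}\label{eq:params}
T\ge\frac{55\Lambda}{\eta}\sqrt{\frac L\Delta},\qquad\gamma=\frac{30}{T\Delta},\qquad\nu=\frac3T.
\end{equation}
Then $f(w^+)-f^\star\le\frac23\Delta$.
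\end{lemma}

\paragraph{Local Steps.}
It remains to count gradients.
\begin{lemma}[Local solver]\label{lem:local}
If $\varphi$ is convex and $L'$-smooth, a pair satisfying \eqref{eq:local} can be found with at most $16L'/\nu+7$ evaluations of $\nabla\varphi$, all at points of $K$.
\end{lemma}
The contraction in \eqref{eq:phi} gives $L'=\gamma L/T$. A round thus costs $\cO(1+L/(T\Delta))$ gradient steps, and a phase costs $\cO(T+L/\Delta)$. Summing over geometrically decreasing $\Delta$ gives the smooth convex case of Theorem~\ref{thm:main}.

\section{Conclusion}
In the max and spectral norms, smooth convex decentralized optimization takes about $H$ gradient steps and about $\sqrt{H/p}$ communication steps, and one method attains both. The worst-case uselessness of local steps on heterogeneous data thus depends on the geometry. We leave open whether communication can be accelerated in every norm, and whether the saving is compatible with a linear speedup under stochastic noise.

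\appendix
\section{Proof of Theorem~\ref{thm:poly} --- Polyhedral Norms}
Beyond Lemma~\ref{lem:reg}, Appendix~\ref{app:main} uses only one fact about the regularizer: $M_z$ is linear and preserves positive semidefiniteness. The conditions that $J$ is even and $100^J\ge T$ are used only to prove that lemma. It therefore suffices to verify \eqref{R1}--\eqref{R4} for $\Psi(z)=z^2/180$, $M=Y/180$ and $J=1$. We may take $Y$ diagonal, since all matrices in the algorithm are now diagonal.

Property \eqref{R1} is immediate, and the middle term of \eqref{R2} equals $\norm{v}_M^2$. Diagonal matrices commute, so $(z+v)^2-z^2=(2z+v)v$, where $\norm{2z+v}\le2$. The left side of \eqref{R3} is thus at most $4\norm{v}_Y^2/180^2=\norm{v}_M^2/45$. Finally, $\norm{y}_Y^2=180\norm{y}_M^2$ gives \eqref{R4}. The counts in Appendix~\ref{app:cases} with $J=1$ prove the theorem.\qed

\section{Proof of Theorem~\ref{thm:main} --- General Case}\label{app:main}
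\subsection{Useful Inequalities}\label{app:useful}
For symmetric matrices $A$ and $C$ with $\norm{C}\le1$,
\begin{equation}\label{eq:exp}
0\le\tr e^{A+C}-\tr e^A-\lin{e^A,C}\le\lin{e^A,C^2}.
\end{equation}
The first inequality is the convexity of $\tr\exp$. The second follows from the Golden--Thompson inequality $\tr e^{A+C}\le\tr(e^Ae^C)$~\cite{bhatia} and from $e^C\preceq I+C+C^2$.

In any norm, a convex $L$-smooth function $h$ on $\R^d$ satisfies
$\norm{\nabla h(x)-\nabla h(y)}_*^2\le2L\big(h(x)-h(y)-\lin{\nabla h(y),x-y}\big)$.
A minimizer $x^\star$ of \eqref{eq:problem} has $\lin{\nabla f(x^\star),x-x^\star}\ge0$ for $x\in K$. Hence
\begin{equation}\label{eq:coco}
\avg\norm{\nabla f_i(x)-\nabla f_i(x^\star)}_*^2\le2L\big(f(x)-f^\star\big)\qquad\text{for all }x\in K.
\end{equation}

For \eqref{eq:diam} we recall the argument of~\cite{cfm}. If $p=1$, the graph is complete. Otherwise let $\lambda=\sqrt{1-p}$, and let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. The matrix $\mathsf T_k(W/\lambda)/\mathsf T_k(1/\lambda)$ differs from $\frac1n\mathbf 1\mathbf 1^\top$ by at most $1/\mathsf T_k(1/\lambda)\le2(1+\sqrt p)^{-k}$ in operator norm. For $k>2p^{-1/2}\log(2n)$ this is less than $1/n$. All entries of the matrix are then positive, which forces $D\le k$.

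\subsection{Proof of Lemma~\ref{lem:reg}}
\paragraph{Chebyshev nodes.} Since $J$ is even, $|\mathsf T_J(0)|=1$, $\mathsf T_J'(0)=0$ and $\mathsf T_J''(0)=-J^2\mathsf T_J(0)$. Differentiating $\log|\mathsf T_J|$ twice at $0$ gives $\sum_k\theta_k^{-2}=J^2$. So the weights $\omega_k=(J\theta_k)^{-2}$ sum to one.

Put $a_k=\theta_k/11$, $P_k=P_k(z)$, $P_k^+=P_k(z+v)$ and $U=Y^{1/2}$. The spectra of $P_k$ and $P_k^+$ lie in $[\frac{11}{12},\frac{11}{10}]$, which proves \eqref{R1}. By definition,
\begin{equation}\label{eq:M}
\norm{v}_M^2=\frac1{7260J^2}\sum_k\norm{vP_kU}_F^2=\frac1{60}\sum_k\omega_ka_k^2\norm{vP_kU}_F^2 .
\end{equation}

\paragraph{Properties \eqref{R2} and \eqref{R3}.} The derivative of $P_k(\cdot)$ at $z$ in direction $v$ is $a_kP_kvP_k$. The resolvent identity gives
\[
P_k^+-P_k=a_kP_k^+vP_k,\qquad P_k^+-P_k-a_kP_kvP_k=a_k^2P_kvP_k^+vP_k .
\]
The inner product of the last matrix with $Y$ is $a_k^2\tr\big((vP_kU)^\top P_k^+(vP_kU)\big)$. The bounds on the spectrum of $P_k^+$ and \eqref{eq:M} now give \eqref{R2}. By Jensen's inequality,
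\[
\norm{\Psi(z+v)-\Psi(z)}_Y^2\le\frac1{60^2}\sum_k\omega_ka_k^2\norm{P_k^+vP_kU}_F^2\le\frac{1.21}{60}\norm{v}_M^2\le\frac1{45}\norm{v}_M^2 .
\]

\paragraph{Property \eqref{R4}.} Consider the partial fraction expansion
\[
\chi(\zeta):=\prod_{k=1}^J\frac{-a_k\zeta}{1-a_k\zeta}=1-\sum_{k=1}^J\frac{\alpha_k}{1-a_k\zeta},\qquad
\alpha_k=\prod_{l\ne k}\frac{\theta_l}{\theta_l-\theta_k}=-\frac{\mathsf T_J(0)}{\theta_k\mathsf T_J'(\theta_k)} .
\]
Since $|\mathsf T_J'(\theta_k)|=J/\sqrt{1-\theta_k^2}\ge J$, we have $\sum_k\alpha_k^2\le\sum_k\omega_k=1$. Moreover, $|\chi(\zeta)|\le10^{-J}$ for $|\zeta|\le1$. Substituting the matrix $z$ gives $I=\sum_k\alpha_kP_k+\chi(z)$, with $\norm{\chi(z)}\le10^{-J}$. Multiply this identity by $y$ on the left and by $U$ on the right. The Cauchy--Schwarz inequality yields
\[
\norm{yU}_F\le\Big(\sum_k\norm{yP_kU}_F^2\Big)^{1/2}+2\cdot10^{-J}\norm{U}_F .
\]
Squaring and using \eqref{eq:M} with $y$ in place of $v$, we get $\norm{y}_Y^2\le14520J^2\norm{y}_M^2+8\cdot100^{-J}\tr Y$. Since $100^J\ge T$, this proves \eqref{R4}.\qed

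\subsection{Proof of Lemma~\ref{lem:cons}}
Fix a round $t$. Here $z$, $s$ and $S_i$ denote the values at its start, and we add a superscript $(t)$ when the round matters. By linearity, $\bar M=\avg M_i$.

\paragraph{An affine bound on the regret.}
Let $q_0(x)=-\eta\lin{\bar Y,x}+\frac\rho2\norm{x-z}_{\bar M}^2$. Since $x_0$ minimizes $q_0$ over $K$, we have $q_0(x_0)+\frac\rho2\norm{u-x_0}_{\bar M}^2\le q_0(u)$ for all $u\in K$. Adding this to the mean of the inequalities \eqref{eq:local} gives
\begin{equation}\label{eq:regret}
\avg\big(\varphi_i^{(t)}(x_i)-\varphi_i^{(t)}(u)\big)\le\ell_t(u)+\nu ,
\end{equation}
where
\[
\ell_t(u)=\avg\Big(q_i(u)-q_i(x_i)-\tfrac\rho2\norm{u-x_i^\circ}_{M_i}^2\Big)+q_0(u)-q_0(x_0)-\tfrac\rho2\norm{u-x_0}_{\bar M}^2 .
\]
Expanding the squares shows that $\ell_t$ is affine:
\begin{equation}\label{eq:ell}
\ell_t(z+v)=-\eta\,\avg\lin{Y_i,x_i-x_0}+X(v)-\tfrac\rho2(A+A^\circ),
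\end{equation}
with
\begin{gather*}
X(v)=\rho\,\avg\lin{x_i^\circ+x_0-2z,\,v}_{M_i},\\
A=\avg\norm{x_i-z}_{M_i}^2+\norm{x_0-z}_{\bar M}^2,\qquad
A^\circ=\avg\norm{x_i^\circ-z}_{M_i}^2+\norm{x_0-z}_{\bar M}^2 .
\end{gather*}
The linear form $X$ is exactly the increment of $\lin{s,\cdot}$ in Algorithm~\ref{alg}. Hence $\lin{s,\cdot}$ is the linear part of $\sum_{r<t}\ell_r$.

\paragraph{An estimate sequence.}
For $u\in K$ and $1\le t\le T+1$, define
\[
E_t(u)=\sum_{r<t}\ell_r(u)+\avg\frac1m\tr\exp\big(S_i^{(t)}-\Psi(u)\big).
\]
For $z+v\in K$, put
\[
g(v)=\lin{s,v}-\lin{\bar Y,\Psi'(z)[v]},\qquad V=\norm{v}_{\bar M}^2,\qquad Z=\tfrac\rho2(A+A^\circ)+\tfrac1T\tr\bar Y .
\]
The number $Z\ge0$ does not depend on $v$. We claim that
\begin{gather}
E_t(z+v)-E_t(z)\ge g(v)-\tfrac65V,\label{eq:s1}\\
g(v)-\tfrac65V-\tfrac43Z\;\le\; E_{t+1}(z+v)-E_t(z)\;\le\; g(v)-\tfrac45V-\tfrac23Z.\label{eq:s2}
\end{gather}
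Inequality \eqref{eq:s1} follows from the lower bound in \eqref{eq:exp} and from \eqref{R2}.

For \eqref{eq:s2}, note that the $i$-th exponent changes by
\[
C_i=\eta(x_i-x_0)-\tfrac1TI-\big(\Psi(z+v)-\Psi(z)\big),
\]
and $\norm{C_i}\le2\eta+\frac1{18}+\frac1{50}\le1$ by \eqref{R1}. Apply \eqref{eq:exp} and add \eqref{eq:ell}. The terms $\eta\lin{Y_i,x_i-x_0}$ cancel, and we obtain
\begin{equation}\label{eq:identity}
E_{t+1}(z+v)-E_t(z)=g(v)-Z-\beta+X(v)+\sigma .
\end{equation}
Here $\beta=\lin{\bar Y,\Psi(z+v)-\Psi(z)-\Psi'(z)[v]}$ lies in $[\frac{11}{12}V,\frac{11}{10}V]$ by \eqref{R2}, and $0\le\sigma\le\avg\norm{C_i}_{Y_i}^2$.

By the Cauchy--Schwarz and Young inequalities,
\[
|X(v)|\le\rho\sqrt{2A^\circ V}\le\tfrac\rho6A^\circ+3\rho V=\tfrac\rho6A^\circ+\tfrac1{20}V .
\]
Split $C_i$ into its three terms, and use \eqref{R3}, \eqref{R4} and $\avg\norm{x_i-x_0}_{M_i}^2\le2A$. This gives
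\[
\sigma\le3\eta^2\Big(30000J^2A+\tfrac8T\tr\bar Y\Big)+\tfrac3{T^2}\tr\bar Y+\tfrac1{15}V\le\tfrac\rho6A+\tfrac1{3T}\tr\bar Y+\tfrac1{15}V ,
\]
because $90000\eta^2J^2=\frac1{400}\le\frac\rho6$, $24\eta^2\le\frac16$ and $T\ge18$. Therefore
\[
-\tfrac13Z-\tfrac1{20}V\le X(v)+\sigma\le\tfrac13Z+\big(\tfrac1{20}+\tfrac1{15}\big)V .
\]
Since $\frac{11}{12}-\frac1{20}-\frac1{15}=\frac45$ and $\frac{11}{10}+\frac1{20}\le\frac65$, identity \eqref{eq:identity} proves \eqref{eq:s2}.

\paragraph{A non-increasing potential.}
The anchor need not maximize $E_t$, so we include its error in the potential:
\[
\Phi_t=2\max_KE_t-E_t(z^{(t)})\ \ge\ \max_KE_t .
\]
Let $\Gamma$ be the maximum of $g(v)-\frac65\norm{v}_{\bar M}^2$ over $z+v\in K$. By construction, it is attained at $v=z^+-z$. If $v$ is feasible, then so is $\frac23v$, and thus
\[
g(v)-\tfrac45\norm{v}_{\bar M}^2=\tfrac32\Big(g(\tfrac23v)-\tfrac65\norm{\tfrac23v}_{\bar M}^2\Big)\le\tfrac32\Gamma .
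\]
By \eqref{eq:s1}, $\Phi_t\ge E_t(z)+2\Gamma$. The two sides of \eqref{eq:s2} give
\[
\Phi_{t+1}\le2\Big(E_t(z)+\tfrac32\Gamma-\tfrac23Z\Big)-\Big(E_t(z)+\Gamma-\tfrac43Z\Big)=E_t(z)+2\Gamma\le\Phi_t .
\]
By \eqref{R1}, $0\le E_1\le1$. Hence $E_{T+1}(u)\le\Phi_1\le2$ for every $u\in K$.

\paragraph{Final bound.}
Let $\delta_i=\eta\norm{\sum_t(x_i^{(t)}-x_0^{(t)})}$. By Definition~\ref{def:norm}, $\lambda_{\max}(S_i^{(T+1)})=\delta_i-1$. Together with \eqref{R1}, this gives
\[
\tfrac1m\tr\exp\big(S_i^{(T+1)}-\Psi(u)\big)\ge e^{\delta_i-\Lambda}\ge\frac{\delta_i^2}{2\Lambda^2}-1 .
\]
The last step uses $\delta_i^2\le2\Lambda^2+2(\delta_i-\Lambda)_+^2\le2\Lambda^2+4e^{\delta_i-\Lambda}$ and $\Lambda\ge2$. Thus $E_{T+1}(u)\le2$ implies $\sum_t\ell_t(u)+\avg\delta_i^2/(2\Lambda^2)\le3$. Summing \eqref{eq:regret} over $t$ completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:descent}}
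Write $\hat x_i=\hat x_i^{(T)}$ for $i=0,\dots,n$. Convexity gives $\varphi_i^{(t)}\le\gamma\tilde f_i$, and the definitions give
\[
\sum_{t=1}^T\varphi_i^{(t)}(x_i^{(t)})=2\gamma T\tilde f_i(\hat x_i)-\gamma T\tilde f_i(w),\qquad
\sum_{t=1}^T\big(x_i^{(t)}-x_0^{(t)}\big)=2T(\hat x_i-\hat x_0).
\]
Apply Lemma~\ref{lem:cons} with $u=x^\star$, and divide by $2\gamma T=60/\Delta$. The coefficient of the consensus term becomes $\eta^2T^2\Delta/(30\Lambda^2)$, which is at least $100L$. Hence
\begin{equation}\label{eq:pen}
\avg\tilde f_i(\hat x_i)-f^\star+100L\,\avg\norm{\hat x_i-\hat x_0}^2\le\tfrac12\big(f(w)-f^\star\big)+\tfrac1{10}\Delta\le\tfrac35\Delta .
\end{equation}
Let $e^+=f(w^+)-f^\star$ and $d_i=\nabla f_i(w^+)-\nabla f_i(w)$. Put $r_i=d_i-\frac1n\sum_jd_j$. Then $\nabla\tilde f_i(w^+)=\nabla f(w^+)+r_i$. Applying \eqref{eq:coco} at $w$ and at $w^+$,
\[
\avg\norm{r_i}_*^2\le\frac4n\sum_{i=1}^n\norm{d_i}_*^2\le16L(e^++\Delta).
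\]
Both $\sum_ir_i$ and $\sum_i(w^+-\hat x_i)$ vanish. By convexity,
\[
f(w^+)-\avg\tilde f_i(\hat x_i)\le\avg\lin{\nabla\tilde f_i(w^+),w^+-\hat x_i}=\avg\lin{r_i,\hat x_0-\hat x_i}.
\]
Each term on the right is at most $100L\norm{\hat x_i-\hat x_0}^2+\norm{r_i}_*^2/(400L)$. With \eqref{eq:pen}, we obtain $e^+\le\frac35\Delta+\frac1{25}(e^++\Delta)$, that is, $e^+\le\frac23\Delta$.\qed

\subsection{Proof of Lemma~\ref{lem:local}}
Let $\hat L=\max\{L',\nu/4\}$ and $q=q_i$, and start from $x=z$. In each step, compute
\[
x^\circ\in\argmin_{u\in K}\ \lin{\nabla\varphi(x),u}+q(u),\qquad G=\lin{\nabla\varphi(x),x-x^\circ}+q(x)-q(x^\circ).
\]
The optimality of $x^\circ$ and the convexity of $\varphi$ give, for all $u\in K$,
\[
\varphi(x)+q(x)+\tfrac\rho2\norm{u-x^\circ}_{M_i}^2\le\varphi(u)+q(u)+G .
\]
If $G\le\nu$, return $(x,x^\circ)$. Otherwise, move to $x+\tau(x^\circ-x)$ with $\tau=\min\{1,G/(4\hat L)\}$.

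Let $h$ be the optimality gap of $x$ for $\varphi+q$ on $K$. The last display shows that $h\le G$. Since $q$ is convex and $K$ has diameter at most $2$, a move decreases $h$ by at least
\[
\tau G-2\hat L\tau^2\ge\min\{G,4\hat L\}^2/(8\hat L).
\]
After the first move, $h\le4\hat L$: either $G\le4\hat L$, or $\tau=1$ and the new gap is at most $2\hat L$. Each later move therefore decreases $h$ by at least $\max\{h,\nu\}^2/(8\hat L)$.

While $h>\nu$, each move increases $1/h$ by at least $1/(8\hat L)$, so there are at most $8\hat L/\nu+1$ such moves. Once $h\le\nu$, there are at most $8\hat L/\nu$ further moves. Counting the first move and the final evaluation, we use at most $16\hat L/\nu+3\le16L'/\nu+7$ gradients.\qed

\subsection{The Three Cases}\label{app:cases}
After translating and scaling, $x^{(0)}=0$ and $R=1$. The constants $L$ and $B$ then stand for $LR^2$ and $BR$.

\paragraph{Smooth convex case.}
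Start from $w_0\in\argmin_{x\in K}\lin{\nabla f(0),x}$. Smoothness and convexity give
\[
f(w_0)\le f(0)+\lin{\nabla f(0),x^\star}+L/2\le f^\star+L/2 .
\]
For $j=0,1,\dots$, as long as $\Delta_j=(2/3)^jL/2$ exceeds $\eps$, run a phase from $w_j$ and call its output $w_{j+1}$. Use
\[
T_j=\Big\lceil330000\,J\Lambda\sqrt{L/\Delta_j}\Big\rceil
\]
rounds, where $J$ is the least positive even integer for which $100^J\ge T_j$. Then $J=\cO(\log(\Lambda H))$. Choose $\gamma$ and $\nu$ as in \eqref{eq:params}. By Lemma~\ref{lem:descent}, $f(w_j)-f^\star\le\Delta_j$ for every $j$, so the last point has accuracy $\eps$.

Phase $j$ uses $2T_j+2$ averagings, including those for $\nabla f(w_j)$ and $w_{j+1}$. Summing the geometric series gives $N=\cO(J\Lambda\sqrt H)$, where $J$ is the largest value used.

The functions \eqref{eq:phi} are $(\gamma L/T_j)$-smooth, and each of their gradients costs one gradient of $f_i$ at a point of $K$. By Lemma~\ref{lem:local}, a round takes at most $160L/(T_j\Delta_j)+7$ gradient steps. The phase therefore takes at most $160L/\Delta_j+7T_j+1$, and the total is $\cO(H+N)$.

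\paragraph{Quadratic growth.}
Suppose that $f(w)-f^\star\le\Delta$. By Assumption~\ref{a:qg}, the set $K\cap\{x:\norm{x-w}\le\sqrt{2\Delta/\mu}\}$ contains a minimizer. Apply the previous case on this set with accuracy $\Delta/2$. The corresponding value of $H$ is $4\kappa$. Starting from $w_0$, we reach accuracy $\eps$ after at most $\lceil\log_2H\rceil$ such runs.

\paragraph{Non-smooth convex case.}
Run one phase with $\varphi_i^{(t)}=\gamma f_i$, $\gamma=\eta/(B\Lambda)$ and $\nu=0$. Let $\check x_i=\frac1T\sum_tx_i^{(t)}$. Lemma~\ref{lem:cons} and the Lipschitz property give
\[
f(\check x_0)-f^\star\le\frac3{\gamma T}+\avg\Big(B\norm{\check x_i-\check x_0}-\frac{\eta^2T}{2\gamma\Lambda^2}\norm{\check x_i-\check x_0}^2\Big)\le\frac3{\gamma T}+\frac{\gamma B^2\Lambda^2}{2\eta^2T}\le\frac{4B\Lambda}{\eta T}.
\]
Take $T=\lceil24000J\Lambda B/\eps\rceil$, with $J$ the least positive even integer for which $100^J\ge T$. The phase uses $2T$ averagings. This completes the proof of Theorem~\ref{thm:main}.\qed

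\section{Proof of Theorem~\ref{thm:lower} --- Lower Bounds}\label{app:lower}
Scale so that $R=1$. Taking the diagonal maps the spectral unit ball onto the cube $[-1,1]^d$, so it suffices to treat the max norm.

For an integer $\ell\ge2$, put $\delta=1/(8\ell)$ and $q=2+\log\ell$. Split $x$ into $\ell$ blocks $x_{[t]}\in\R^k$, ignoring any extra coordinates. Draw independent uniform sign vectors $s_t\in\{\pm1\}^k$, and put $\xi_t(x)=s_t^\top x_{[t]}/k$. The map $\xi=(\xi_1,\dots,\xi_\ell)$ sends the cube onto $[-1,1]^\ell$. If a point $x$ of the cube is independent of $s_t$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Pr\big(|\xi_t(x)|>\delta\big)\le2e^{-k\delta^2/2}\le\frac1{2(Q+1)\ell}
\end{equation}
for a suitable $k=\cO(\ell^2\log(Q\ell))$. We call $x$ \emph{$j$-blind} if $|\xi_t(x)|\le\delta$ for all $t>j$.

The function $\frac12\norm{\cdot}_q^2$ is $(q-1)$-smooth in the $q$-norm~\cite{bcl}. It is therefore $e^2q$-smooth in the max norm on $\R^\ell$. Its infimal convolution with a convex function inherits the quadratic upper bound, and hence has the same smoothness.

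\paragraph{Instance for (i).}
For $1\le j\le\ell$, let
\[
h_j(y)=\min_{v\in\R^\ell}\Big[\max_{t\le j}\,(v_t-5t\delta)+\frac1{2\delta}\norm{y-v}_q^2\Big].
\]
This function is convex and $60q\ell$-smooth, and it depends only on $y_1,\dots,y_j$. Give every node the function $\frac{L}{60q\ell}h_\ell(\xi(x))$.

The inner maximum is $1$-Lipschitz in the $q$-norm. So the minimizing $v$ lies within $\delta$ of $y$, and $h_j(y)$ is at most $\delta/2$ below $\max_{t\le j}(y_t-5t\delta)$. If $|v_t|\le\frac52\delta$ for all $t>j$, the terms with $t\geq j+2$ do not affect the maximum. Consequently, for $j<\ell$, the functions $h_\ell\circ\xi$ and $h_{j+1}\circ\xi$ agree near every $j$-blind point.

The minimum of $h_\ell\circ\xi$ over the cube is at most $-1$. At an $(\ell-1)$-blind point, its value is at least $-(5\ell+\frac32)\delta\ge-\frac{13}{16}$. Such a point therefore has error at least $L/(320q\ell)$.

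\paragraph{Instance for (ii).}
Put $\xi_0=1$, and define the links $b_t(x)=(\xi_{t-1}(x)-\xi_t(x)-3\delta)_+$ for $1\le t\le\ell$. Nodes in the first set hold $\frac{L}{60q}\norm{(b_t(x))_{t\text{ odd}}}_q^2$. Nodes in the second set hold the same expression with even $t$, and all other nodes hold zero.

The function $\frac12\norm{y_+}_q^2$ is the infimal convolution of $\frac12\norm{\cdot}_q^2$ with the indicator of the negative orthant. Since $4e^2\le30$, the local functions are convex and $L$-smooth. Near a $j$-blind point, all links with $t\ge j+2$ vanish.

The optimal value is $0$, attained where $\xi=(1,\dots,1)$. At an $(\ell-1)$-blind point, some link is at least $(1-\delta)/\ell-3\delta\ge1/(2\ell)$. Such a point therefore has error at least $L/(960q\ell^2)$.

\paragraph{Information flow.}
Fix the random choices of the algorithm. Consider a modified run in which each node has a counter, initially $0$. A query at a node with counter $j$ is answered using only the terms with index at most $\min\{j+1,\ell\}$. In (i), all counters increase by one after each gradient step. In (ii), a counter increases from $j$ to $j+1$ after a gradient step only if the node holds link $j+1$. A communication step replaces each counter by the largest among the node and its neighbors.

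The counters advance by rules that do not involve the signs. By induction, the state of a node with counter $j$ is a function of $s_1,\dots,s_j$. By \eqref{eq:hoeff} and a union bound, with probability at least $1/2$, every query and the output are $j$-blind for the counter $j$ of the node that produces them. On this event all answers are correct, so the modified run coincides with the true run.

In (i), a counter needs $\ell$ gradient steps to reach $\ell$. In (ii), consecutive links are held by different sets, so a counter needs at least $(\ell-1)r$ communication steps to reach $\ell$. With fewer steps, the output is $(\ell-1)$-blind with probability at least $1/2$. By averaging, this also holds for some fixed choice of signs, with the probability taken over the algorithm alone.

Finally, take the largest $\ell$ with $320q\ell<H$ in (i), and the largest $\ell$ with $960q\ell^2<H$ in (ii). An $(\ell-1)$-blind output then has error greater than $\eps$. These choices give $\ell=\Omega(H/\log H)$ and $\ell=\Omega(\sqrt{H/\log H})$, respectively, and $\ell k=\cO(H^3\log(QH))$ in both cases.\qed

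\end{document}
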